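# A $(3-2/\sqrt{k})$-approximation algorithm for metric $k$-level facility location, for every fixed $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the metric $k$-level uncapacitated facility location problem consists of clients and $k$ levels of facility sites in a common metric space. A solution opens some sites and routes every client through one open facility on each level. It pays for the opened sites and for the lengths of the routes. Aardal, Chudak, and Shmoys gave a 3-approximation algorithm. For fixed $k$, the best earlier guarantees known to us are 1.77 for $k=2$, 1.97 for $k=3$, and $3-O(1/k)$ as $k$ grows.

We obtain the guarantee $3-2/\sqrt{k}$ for every fixed $k\ge3$. The same algorithm gives 1.689 for $k=2$, 1.844 for $k=3$, and $3-2.8/\sqrt{k}$ for all sufficiently large fixed $k$. It rounds a new linear program at random, and it can be derandomized. Its running time is polynomial for fixed $k$, with a very large exponent. When $k\ge2$ is part of the input, a variant achieves $3-1/(5k)$ in polynomial time.

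## 1 Introduction

Uncapacitated facility location asks for a set of facilities that best balances opening costs against the distances to the clients. In the $k$-level version, goods pass through $k$ kinds of facilities, such as plants, warehouses and shops, before they reach a client. We consider only metric service costs. A $\rho$-approximation algorithm runs in polynomial time and returns a solution that costs at most $\rho$ times the optimum.

For one level, Shmoys, Tardos, & Aardal [15] gave the first constant guarantee. Improvements by Chudak & Shmoys [7], Byrka & Aardal [4], Li [13] and others led to 1.488. Building on work of OpenAI [14], Hajiaghayi, Mahdian, & Mirrokni [10] recently attained the hardness threshold $1.463\ldots$ of Guha & Khuller [9].

For arbitrary $k$, Aardal, Chudak, & Shmoys [1] gave a 3-approximation algorithm, and Ageev, Ye, & Zhang [3] gave a combinatorial one with guarantee 3.27. Zhang [16] obtained 1.77 for $k=2$. For fixed $k\ge3$, the best guarantees that we know of are those of Byrka, Li, & Rybicki [5], who refined an algorithm of Byrka & Rybicki [6]. Their analysis credits a client with one of its own fractional paths with a probability of order $1/k$, and the resulting guarantee is $3-O(1/k)$. Under a standard complexity assumption, Krishnaswamy & Sviridenko [12] proved lower bounds of 1.539 for $k=2$ and 1.61 for general $k$.

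We give a deterministic $(3-2/\sqrt k)$-approximation algorithm for every fixed $k\ge3$. The saving over 3 thus grows from order $1/k$ to order $1/\sqrt k$. Table 1 lists our guarantees for small $k$. We also obtain the guarantee $3-1/(5k)$ in the setting of [1], where $k\ge 2$ may be part of the input.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| earlier [16, 5] | 1.77 | 1.97 | 2.09 | 2.19 | 2.27 | 2.33 | 2.39 | 2.43 | 2.47 |
| this paper | 1.689 | 1.844 | 1.961 | 2.054 | 2.124 | 2.178 | 2.223 | 2.261 | 2.292 |

Table 1: Performance guarantees for fixed $k$.

The main idea is to follow a client's path on only a fraction $\alpha$ of the levels, and to bridge the other levels by detours of three times the length. Once the expensive parts of an optimal solution have been enumerated, these detours cost almost nothing to open. The opening cost saved on the skipped levels pays for sampling the remaining $\alpha k$ levels $1/\alpha$ times as often. For $\alpha$ of order $1/\sqrt k$, a client then succeeds with constant probability, and saves a fraction of order $\alpha$. In addition, every sampled tree contains a short complete path on which its clients can fall back. This removes a loss that the earlier analyses incur when a client's paths have unequal lengths.

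Several ingredients come from earlier work. Rerouting a whole tree through its shortest path, at a factor of 3, underlies the path reduction of Ageev [2] and of [3]. Top-down rounding of a tree is due to Garg, Konjevod, & Ravi [8]. Its use for this problem, and the recursion for the success probability, are from [6]. Our clustering, scaling and treatment of the cluster center follow [1, 4, 7], and Lemma 2 uses a shifting argument in the style of Hochbaum & Maass [11]. The proofs below are self-contained.

## 2 The $k$-level uncapacitated facility location problem

Let $D$ be the set of clients, let $F$ be the disjoint union of the levels $F^1,\dots,F^k$, where $k\ge2$, and let $n=|F|+|D|$. Opening facility $i$ costs $f_i>0$, and we write $f(S)=\sum_{i\in S}f_i$. The distances $c_{ij}$ on $F\cup D$ are nonnegative and symmetric, and obey the triangle inequality.

A *segment* is a sequence of facilities on consecutive increasing levels. Its length is the sum of the distances between consecutive members. A *path* is a segment $p=(i_1,\dots,i_k)$ from level 1 to level $k$, and $c_{pj}$ is its length plus $c_{i_kj}$. For $S\subseteq F$, let $d_j(S)$ be the least $c_{pj}$ over paths $p\subseteq S$, or $\infty$ if there is none. We wish to minimize $f(S)+\sum_{j\in D}d_j(S)$.

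Fix an optimal solution, with opening cost $f^*$ and service cost $c^*$. For each open facility outside level 1, choose as its parent the next facility on a shortest open connection to level 1. This gives a forest $T$ with roots on level 1 and leaves on level $k$, and we may assume that every client uses a root-to-leaf path of $T$. For a node $a$ of $T$ on level at most $l$, let $R(a,l)$ be a shortest segment of $T$ from $a$ to level $l$.

Our first lemma bounds the cost of skipping levels.

**Lemma 1** *Let $p=(i_1,\dots,i_k)$ be a path, let $i_{k+1}=j$ be a client, and put $\ell_l=c_{i_{l-1}i_l}$. Let $1=l_1<\dots<l_t<l_{t+1}=k+1$. Suppose that, for each $\nu\le t$, the set $S$ contains a segment from $i_{l_\nu}$ to level $l_{\nu+1}-1$ of length at most $L_\nu=\sum_{l_\nu<l<l_{\nu+1}}\ell_l$. Then*
$$\max\{c_{pj},\,d_j(S)\}\le 3c_{pj}-2\sum_{\nu=2}^{t+1}\ell_{l_\nu}.$$

**Proof:** The segments concatenate to a path. The distance from the end of segment $\nu$ to $i_{l_{\nu+1}}$ is at most $2L_\nu+\ell_{l_{\nu+1}}$, since we can return to $i_{l_\nu}$ and then follow $p$. Hence $d_j(S)\le\sum_{\nu\le t}(3L_\nu+\ell_{l_{\nu+1}})$. This sum equals the stated bound, and it is at least $c_{pj}$. ■

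Our linear program depends on rational parameters $\alpha\in(0,1]$, $\sigma\in(0,1)$ and $\gamma>1$, and on a positive integer $h$. Put
$$m=\lceil\alpha(k-1)\rceil,\qquad \delta=\frac1{hk^2},\qquad K=2k\,\delta^{-h-1}.$$
The variables are indexed by the following objects.

- A *package* is a set of at most $K$ facilities.
- A *head* is a triple $r=(i,Q,b)$, where $i\in F^1$, $Q$ is a package, and $b=f(S)$ for some set $S$ of at most $k$ facilities. The number $b$ is an allowance for opening one extra path.
- A *chain* of length $t$, where $0\le t\le m$, is a sequence $u=(r,Q_1,\dots,Q_t)$ of a head $r=(i,Q,b)$ and $t$ packages. Let $S_u=Q\cup Q_1\cup\dots\cup Q_t$. Under the prefix order, the chains form a forest whose roots are the heads.
- A *route* of client $j$ is a pair $\pi=(u,p)$, where $u$ is a chain with head $(i,Q,b)$, and $p$ is a path starting at $i$ with $f(p\setminus Q)\le b$ and $d_j(Q)\le3c_{pj}$. If $\alpha=1$, we also require $p\subseteq S_u$.

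For such a route, put $c_\pi=c_{pj}$ and $g_\pi=\max\{c_{pj},d_j(S_u)\}$. Then
$$c_{ij}\le c_\pi,\qquad d_j(Q)\le3c_\pi,\qquad d_j(S_u)\le g_\pi\le3c_\pi, \tag{1}$$
and $g_\pi=c_\pi$ if $\alpha=1$.

Let $\Pi_j$ be the set of routes of $j$; routes of different clients are regarded as distinct. Let $\Pi_j(v)$ consist of those routes of $j$ whose chain equals or extends $v$. The linear program is

$$z_{LP}=\min\ \gamma\!\!\sum_{r=(i,Q,b)}\!\!(f(Q)+b)\,y_r+\frac\gamma\alpha\sum_{\substack{u=(r,Q_1,\dots,Q_t)\\ t\ge1}}\!\!f(Q_t)\,y_u+\sum_{j\in D}\sum_{\pi\in\Pi_j}\bigl(\sigma g_\pi+3(1-\sigma)c_\pi\bigr)x_\pi \tag{2}$$

subject to $x\ge0$ and

$$\sum_{\pi\in\Pi_j}x_\pi=1\qquad\text{for each } j\in D, \tag{3}$$

$$\sum_{\pi\in\Pi_j(v)}x_\pi\le y_v\qquad\text{for each } j\in D\text{ and each chain } v, \tag{4}$$

$$0\le y_u\le y_v\le1\qquad\text{whenever $u$ equals or extends } v. \tag{5}$$

It has $n^{O(kK)}$ variables and constraints. The next lemma compares its value with the optimum.

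**Lemma 2** *We have $z_{LP}\le\gamma(1+3/h)f^*+(3-2\alpha\sigma)c^*$.*

**Proof:** For a node $a$ of $T$, let $w(a)$ be the opening cost of its subtree, including $a$. Then $\sum_aw(a)\le kf^*$. Define the rank $\mathrm{rk}(a)=\lfloor\log_{1/\delta}w(a)\rfloor$, which does not increase from parent to child. Given a shift $U\in\{0,\dots,h-1\}$, call $\lfloor(\mathrm{rk}(a)+U)/h\rfloor$ the *band* of $a$. Delete the edges of $T$ that join different bands, and call the components *pieces*.

For a piece $X$, let $Q(X)$ contain, for every $a\in X$,

(a) all nodes $z$ in the subtree of $a$ with $w(z)>\delta w(a)$, and

(b) all nodes of the segments $R(a,l)$.

In particular, $X\subseteq Q(X)$.

We first check that $Q(X)$ is a package. Let $a_0$ be the top node of $X$. Every $a\in X$ has $w(a)>\delta^hw(a_0)$, and nodes on the same level have disjoint subtrees. Hence $|X|\le k\delta^{-h}$, and (a) contributes at most $k\delta^{-h-1}$ nodes. Part (b) contributes at most $k^2|X|\le k\delta^{-h-1}$ nodes.

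Next we bound the total cost of the sets $Q(X)\setminus X$. A node of $Q(X)$ that is not included by (a) lies on some $R(a,l)$ with $a\in X$ and has $w$-value at most $\delta w(a)$. On one segment, all such nodes lie in the subtree of the first of them, so together they cost at most $\delta w(a)$. The sum over all $a$ and $l$ is at most $k^2\delta f^*=f^*/h$.

Now suppose that $z\notin X$ is included by (a) on account of $a\in X$. The bands of $a$ and $z$ differ, since otherwise they would lie in the same piece, and their ranks differ by at most 1. So $\mathrm{rk}(a)=\mathrm{rk}(z)+1$, and $h$ divides $\mathrm{rk}(z)+1+U$. For a given $z$, this determines $U$. It also determines $X$, because the ancestors of $z$ of one rank are consecutive. Averaged over $U$, these nodes therefore cost at most $f^*/h$. We fix a shift with
$$\sum_Xf(Q(X))\le(1+2/h)f^*. \tag{6}$$

To each root $a$ of $T$, lying in the piece $X$, we assign the head $(a,Q(X),b)$, where $b$ is the largest value of $f(p\setminus Q(X))$ over the root-to-leaf paths $p$ of its tree. By (a), every node of $p\setminus Q(X)$ has $w$-value at most $\delta w(a)$. As before, this gives $b\le\delta w(a)$, so the allowances sum to at most $f^*/h$.

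The pieces form a forest in which the root pieces have depth 0 and the others have depths in $\{1,\dots,k-1\}$. Draw $\xi$ uniformly from $[0,1)$, and select depth $t$ if $(\xi+(t-1)\alpha,\ \xi+t\alpha]$ contains an integer. Each depth is selected with probability $\alpha$, and at most $m$ depths are selected. *Keep* the root pieces and the pieces of selected depth.

Each kept piece $X$ defines a chain. It consists of the head of its tree, followed by the packages of the kept non-root pieces on the way to $X$, up to and including $X$. Set $y=1$ on these chains. For a client $j$ with path $p$ in $T$, let $u$ be the chain of the last kept piece that meets $p$, and set $x_\pi=1$ for $\pi=(u,p)$. This pair is a route: Lemma 1 with $t=1$ gives $d_j(Q)\le3c_{pj}$ for the package $Q$ of the head, and all pieces are kept if $\alpha=1$. With all other variables zero, (3)–(5) hold.

By (6) and the bound on the allowances, the first two sums in (2) have total expectation at most $\gamma(1+3/h)f^*$. For the third, apply Lemma 1 to the levels on which $p$ lies in a kept piece. The required segments are in $S_u$ by (b). Each level qualifies with probability at least $\alpha$, so $\mathbb E[g_\pi]\le(3-2\alpha)c_{pj}$. The third sum thus has expectation at most $(3-2\alpha\sigma)c^*$. ■

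## 3 The algorithm

We now round the linear program without increasing its value in expectation. We then derandomize the procedure, choose the parameters, and treat the case in which $k$ is part of the input.

**Description of the algorithm.** The algorithm, which we call *Random Chain*, computes an optimal solution $(x,y)$ of (2)–(5) and discards the chains and routes of value zero.

To perform an action *with intensity* $\lambda\ge0$ means to make $\lceil\lambda\rceil$ independent trials, each of which performs it with probability $\lambda/\lceil\lambda\rceil$. The procedure $\mathrm{Grow}(v)$ opens the last package of the chain $v$, which for a head $(i,Q,b)$ is $Q$. Then, for each child $u$ of $v$, it calls $\mathrm{Grow}(u)$ with intensity $y_u/(\alpha y_v)$ if $v$ is a head, and with intensity $y_u/y_v$ otherwise. All calls use fresh randomness.

A *run* of a head $r$ is a call of $\mathrm{Grow}(r)$ together with its recursive calls. The run *reaches* $u$ if it includes a call of $\mathrm{Grow}(u)$. In that case all of $S_u$ is open.

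The rounding has three steps.

1. For each client $j$, scan its routes by nondecreasing $c_\pi$, and give each the largest weight $\bar x_\pi\le\gamma x_\pi$ that keeps the total at most 1. The weights then sum to 1. Call $\pi$ *close* if $\bar x_\pi>0$. Let $A_j=\sum_{\pi\in\Pi_j}\bar x_\pi c_\pi$, let $M_j$ be the largest $c_\pi$ of a close route of $j$, and let $N_j$ be the set of heads of its close routes.

2. Scan the clients by nondecreasing $A_j+M_j$. If $N_j$ meets $N_{j'}$ for an earlier center $j'$, choose such a $j'$ as the center of $j$. Otherwise $j$ becomes a *center*, and is its own center. Each center independently draws one of its routes $\pi=(u,p)$ with probability $\bar x_\pi$, opens $p$, and starts a run of the head of $u$.

3. For each head $r$, let $\beta_r$ be the probability that Step 2 starts a run of $r$. The sets $N_j$ of the centers are disjoint, so $\beta_r\le\gamma y_r$ by (4). Independently of Step 2, start runs of $r$ with intensity $\gamma y_r-\beta_r$.

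The expected number of runs of $r$ is exactly $\gamma y_r$.

For the analysis, put $q_1=1$ and $q_{t+1}=1-e^{-q_t}$. We require a number $s>0$ with
$$s\le1-e^{-q_m/\alpha},\qquad\sigma\le1-e^{-\gamma s}. \tag{7}$$
We call the parameters *admissible* if, in addition, either
$$\gamma s\le1\quad\text{and}\quad2e^{s-1}\le3(1-1/\gamma), \tag{8}$$
or
$$k=2,\quad\alpha=1,\quad s=0.632,\quad\gamma=1.6885. \tag{9}$$

**Lemma 3** *Assume (7). Let $r$ be a head and let $\Pi\subseteq\Pi_j(r)$. A run of $r$ reaches the chain of some route in $\Pi$ with probability at least $s\sum_{\pi\in\Pi}x_\pi/y_r$.*

**Proof:** Let $\theta_v=\sum_{\pi\in\Pi\cap\Pi_j(v)}x_\pi/y_v$, which is at most 1 by (4). Let $P_v$ be the probability that a call of $\mathrm{Grow}(v)$, with its recursive calls, reaches the chain of a route in $\Pi$. We show by downward induction that $P_v\ge q_{m-t+1}\theta_v$ for chains $v$ of length $t\ge1$.

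If $v$ is itself the chain of a route in $\Pi$, then $P_v=1$. Otherwise $\theta_v=\sum_u(y_u/y_v)\theta_u$, where $u$ ranges over the children of $v$. This is zero if $t=m$. If $t<m$, independence and concavity give
$$P_v\ge1-\exp\Bigl(-\sum_u\frac{y_u}{y_v}P_u\Bigr)\ge1-e^{-q_{m-t}\theta_v}\ge q_{m-t+1}\theta_v.$$
At the head, the intensities carry the factor $1/\alpha$, and the same argument gives $P_r\ge(1-e^{-q_m/\alpha})\theta_r\ge s\theta_r$. ■

Let $\Phi_j$ be the minimum of $c_{p'j}$, where $p'$ is the path opened by the center of $j$, and of $d_j(S_u)$ over all reached chains $u$. The service cost of $j$ is at most $\Phi_j$.

**Lemma 4** *For admissible parameters, every client $j$ satisfies*
$$\mathbb E[\Phi_j]\le\sum_{\pi\in\Pi_j}\bigl(\sigma g_\pi+3(1-\sigma)c_\pi\bigr)x_\pi.$$

**Proof:** Sums over $\pi$ range over $\Pi_j$ unless stated otherwise. Write $A=A_j$, $M=M_j$, and
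$$B=A+2M,\qquad C=\sum_\pi x_\pi c_\pi,\qquad G=\sum_\pi x_\pi g_\pi,\qquad\Delta=\sum_\pi x_\pi(c_\pi-M)^+.$$
The weights $x_\pi-\bar x_\pi/\gamma$ sum to $1-1/\gamma$. They vanish when $c_\pi<M$ and equal $x_\pi$ when $c_\pi>M$. Hence
$$C=A+(1-1/\gamma)(M-A)+\Delta. \tag{10}$$
Since $G\le3C$ and $\sigma\le1-e^{-\gamma s}$, it suffices to prove
$$\mathbb E[\Phi_j]\le(1-e^{-\gamma s})G+3e^{-\gamma s}C. \tag{11}$$

*Service by the runs.* For a run of $r$, let $V$ be the least $d_j(S_u)$ over the chains that it reaches. Consider the following distribution. For each $\pi\in\Pi_j(r)$, it puts mass $sx_\pi/y_r$ on $g_\pi$ and mass $(1-s)\bar x_\pi/(\gamma y_r)$ on $3c_\pi$. These masses sum to at most 1 by (4), and the remaining mass is put on $\infty$.

For every real $t$, the probability that $V\le t$ is at least the mass of $[0,t]$. Indeed, if $3c_\pi\le t$ for some $\pi\in\Pi_j(r)$, then $V\le t$ always, by (1). Otherwise, apply Lemma 3 to the routes with $g_\pi\le t$. Using independent auxiliary randomness for each run, we can therefore attach to the run an *offer* that has this distribution and is never smaller than $V$. Let $O$ be the smallest offer, so that $\Phi_j\le O$.

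The runs come from independent sources, namely the centers and the trials of Step 3, and each source yields at most one run. Since $r$ has $\gamma y_r$ runs in expectation,
$$\Pr[O>t]\le\exp\Bigl(-\gamma s\sum_{\pi:\,g_\pi\le t}x_\pi-(1-s)\sum_{\pi:\,3c_\pi\le t}\bar x_\pi\Bigr).$$
The right side is the probability that all entries of two independent random lists exceed $t$. The first list has Poisson length with mean $\gamma s$, and entries $g_\pi$ with $\pi$ drawn independently from $x$. The second has Poisson length with mean $1-s$, and entries $3c_\pi$ with $\pi$ drawn independently from $\bar x$.

Thus $\mathbb E[\min\{O,B\}]$ is at most the expected minimum of $B$ and all the entries. Bound this minimum by the first entry of the first nonempty list, or by $B$ if both are empty. We obtain
$$\mathbb E[\min\{O,B\}]\le(1-e^{-\gamma s})G+e^{-\gamma s}\bigl(3A+2e^{s-1}(M-A)\bigr). \tag{12}$$

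*Service through the center.* Let $j'$ be the center of $j$, and let $\pi'$ be the route that it draws. Write $A'=A_{j'}$, $M'=M_{j'}$ and $W=c_{jj'}+c_{\pi'}$. Since $\Phi_j\le\min\{O,W\}$,
$$\Phi_j\le\min\{O,B\}+\mathbf 1[O>B]\,(W-B). \tag{13}$$
We claim that
$$\mathbb E\bigl[\mathbf 1[O>B](W-B)\bigr]\le\gamma s\Delta. \tag{14}$$

Let $O'$ be the offer of the run started by $j'$. The other offers are independent of $(O',W)$, and $\Delta\ge0$. So it is enough to prove (14) with $O'$ in place of $O$.

By (1), if a route of $j$ and a route of $j'$ have the same head, then their $c$-values sum to at least $c_{jj'}$. In particular, $c_{jj'}\le M+M'$. Together with $A'+M'\le A+M$, this gives $W-B\le c_{\pi'}-A'$. The right side has mean zero, and so
$$\mathbb E\bigl[\mathbf 1[O'>B](W-B)\bigr]\le\mathbb E\bigl[\mathbf 1[O'\le B](A'-c_{\pi'})\bigr]\le\mathbb E\bigl[\mathbf 1[O'<\infty](A'-c_{\pi'})^+\bigr].$$

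If $c_{jj'}\le M+A'$, then $W\le M+A'+M'\le B$ always, and (14) is immediate. So assume that $c_{jj'}>M+A'$. Condition on a draw $\pi'$ with head $r$ and $c_{\pi'}<A'$. Every $\pi\in\Pi_j(r)$ satisfies $c_\pi-M>A'-c_{\pi'}>0$, and hence $\bar x_\pi=0$. Therefore
$$\Pr[O'<\infty\mid\pi']\,(A'-c_{\pi'})\le\frac s{y_r}\sum_{\pi\in\Pi_j(r)}x_\pi(c_\pi-M)^+.$$
The center draws the head $r$ with probability at most $\gamma y_r$. Summing over $r$ proves (14).

*Combining the bounds.* Under (8), we have $\gamma s\le1\le3e^{-\gamma s}$. Adding (12) and (14), and comparing the coefficients of $A$, $M-A$ and $\Delta$ with those in (10), gives (11).

Under (9), we have $g_\pi=c_\pi$, and we sharpen (12). Split the first list into two independent Poisson lists. One has mean length $s$ and draws its routes from $\bar x$. The other has mean length $(\gamma-1)s$ and draws them from $(\gamma x-\bar x)/(\gamma-1)$. Their entries have means $A$ and $M+\gamma\Delta/(\gamma-1)$, respectively. Inspecting them in this order, and adding (14), we get
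$$\mathbb E[\Phi_j]\le(1+2e^{-\gamma s})A+\bigl(e^{-s}-e^{-\gamma s}+2e^{s-1-\gamma s}\bigr)(M-A)+\Bigl(\frac{\gamma(e^{-s}-e^{-\gamma s})}{\gamma-1}+\gamma s\Bigr)\Delta.$$
Here $1+2e^{-\gamma s}>1.68$. The coefficient of $M-A$ is less than $0.67<1.68(1-1/\gamma)$, and that of $\Delta$ is less than 1.53. By (10), the total is at most $(1+2e^{-\gamma s})C$. This is (11), because $G=C$. ■

**Theorem 5** *For fixed $k$ and $h$ and fixed admissible parameters,* Random Chain *runs in polynomial time. It returns a feasible solution of expected cost at most*
$$\gamma(1+3/h)f^*+(3-2\alpha\sigma)c^*.$$

**Proof:** The linear program has polynomial size. By (5), each chain has at most $(1+\lceil\gamma\rceil)\lceil1/\alpha\rceil$ potential calls, so the rounding takes polynomial time. The solution is feasible because every center opens a path.

Let $\Phi_0$ be the cost of the opened packages, counted once per call, plus the allowance $b$ of the head drawn by each center. The opening cost is at most $\Phi_0$. A head $r$ is called $\gamma y_r$ times in expectation, and any other chain $u$ is called $\gamma y_u/\alpha$ times in expectation. Thus $\mathbb E[\Phi_0]$ is at most the total of the first two sums in (2). By Lemma 4, the quantity $\Phi=\Phi_0+\sum_j\Phi_j$ has expectation at most $z_{LP}$. Lemma 2 completes the proof. ■

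**Derandomizing the algorithm.** We apply the method of conditional expectations to $\Phi$. List in advance the draws of the centers and the trials of all potential calls. These are polynomially many independent random variables, each with polynomially many values.

Suppose that some of them have been fixed. The conditional expectation of $\Phi_0$ is computed by linearity. Each $\Phi_j$ has polynomially many possible values $t$. We compute $\Pr[\Phi_j>t]$ from the leaves of the forest of potential calls upward, multiplying over independent trials and averaging over the draw of each center. We can therefore fix the variables one at a time without increasing the conditional expectation of $\Phi$. The bound of Theorem 5 then holds deterministically.

**Theorem 6** *For every fixed $k\ge2$, the derandomized version of* Random Chain, *with suitable parameters, is a $\rho_k$-approximation algorithm for the metric $k$-level uncapacitated facility location problem, where*

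- *$\rho_k$ is the value in the last row of Table 1 for $2\le k\le10$;*
- *$\rho_k\le3-2/\sqrt k$ for all $k\ge3$;*
- *$\rho_k\le3-2.8/\sqrt k$ for all sufficiently large $k$.*

*The linear program has $n^{k^{O(1)}}$ variables and constraints.*

**Proof:** The guarantee is $\max\{\gamma(1+3/h),\,3-2\alpha\sigma\}$. In every case below, $h$ is bounded by an absolute constant, so $K=k^{O(1)}$.

For $k=2$, use (9), with $\sigma=0.656$ and $h$ large.

To six decimals, $q_2,\dots,q_6$ are $0.632121$, $0.468536$, $0.374082$, $0.312080$ and $0.268077$. For $3\le k\le10$, put $\gamma=\rho_k-10^{-4}$ and use the following values. The last column is rounded up.

| $k$ | $m$ | $\alpha$ | $s$ | $3-2\alpha(1-e^{-\gamma s})$ |
|---|---|---|---|---|
| 3 | 2 | 1 | 0.4685 | 1.8431 |
| 4 | 3 | 1 | 0.3740 | 1.9606 |
| 5 | 4 | 1 | 0.3120 | 2.0538 |
| 6 | 4 | 4/5 | 0.3734 | 2.12395 |
| 7 | 5 | 5/6 | 0.3123 | 2.1776 |
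| 8 | 5 | 5/7 | 0.3539 | 2.2220 |
| 9 | 6 | 3/4 | 0.3005 | 2.2604 |
| 10 | 6 | 2/3 | 0.3310 | 2.2911 |

Each row satisfies the first condition of (7). It also satisfies (8), since $\gamma s<0.87$ and $2e^{s-1}<1.18<3(1-1/\gamma)$. Taking $\sigma$ just below $1-e^{-\gamma s}$ and $h$ large gives the values in Table 1. For these $k$, they are smaller than $3-2/\sqrt k$.

For larger $k$ we estimate $q_m$. From $1/(1-e^{-q})=\frac12+\frac12\coth(q/2)$ and $1/z\le\coth z\le1/z+z/3$, we get
$$\frac12\le\frac1{q_{t+1}}-\frac1{q_t}\le\frac12+\frac{q_t}{12}.$$
Consequently $tq_t\to2$, and $1/q_t\le0.5225\,t+0.6$ for $t\ge6$.

Let $k\ge11$. Choose a rational $\alpha$ with $2\le\alpha\sqrt k\le2.01$, and take $\gamma=2.35$, $s=0.3$, $\sigma=1/2$ and $h=200$. Then $6\le m\le2.01\sqrt k+1$, so
$$\alpha/q_m\le2.111+2.257/\sqrt k<2.8.$$
Since $1-e^{-1/2.8}>0.3$ and $\gamma s=0.705>\ln2$, condition (7) holds. So does (8), because $2e^{s-1}<1$. Finally, $\gamma(1+3/h)<2.39<3-2/\sqrt k$ and $3-2\alpha\sigma\le3-2/\sqrt k$.

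For the third bound, choose rational $\alpha$ with $\alpha\sqrt k\to2.3$, and take $\gamma=2.995$, $s=0.314$, $\sigma=0.609$ and $h=3000$. Then $1-e^{-q_m/\alpha}\to1-e^{-2/2.3^2}>0.314$, and the parameters are admissible for large $k$. Moreover, $\gamma(1+3/h)<2.998$ and $2\alpha\sigma\sqrt k\to2.8014$. ■

**When $k$ is part of the input.** We can no longer enumerate all packages and paths. Instead, we use single segments as packages and represent the paths by flows.

**Theorem 7** *There is a deterministic $(3-\frac1{5k})$-approximation algorithm for the metric $k$-level uncapacitated facility location problem whose running time is polynomial even when $k\ge2$ is part of the input.*

**Proof:** By Theorem 6, we may assume that $k\ge4$.

For each facility $a$ and level $l$, we list polynomially many segments from $a$ to level $l$. We do this so that every such segment $R$ has a listed substitute $\tilde R$ that is no longer and satisfies $f(\tilde R)\le1.005f(R)$. To build the list, try each value $\mu$ for the largest opening cost on $R$. Discard the more expensive facilities, and round the other costs up to multiples of $\mu/(200k)$. Dynamic programming then finds a shortest segment for each of the $O(k^2)$ possible rounded totals.

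The packages are now the listed segments. A head is a pair $r=(i,Q)$, where $Q$ is a listed path starting at $i$, and it has no allowance. Chains have length at most $m=2$, so there are polynomially many of them. Each client $j$ has one route $\pi$ for each chain $u$, with $g_\pi=d_j(S_u)$. We modify (2)–(5) as follows.

- A route $\pi$ of $j$ with head $(i,Q)$ carries a flow of value $x_\pi$ from $i$ through the successive levels to $j$, described by edge variables.
- A variable $\tau_\pi$ replaces $c_\pi x_\pi$ in (2). It must be at least the total length of this flow, and at least $x_\pi d_j(Q)/3$.
- For each head $r$ and facility $a$, a variable $\eta_{ra}$ enters (2) with coefficient $\gamma f_a$. For every $j$, it must be at least the total flow through $a$ on the routes in $\Pi_j(r)$.

This program has polynomial size. After solving it, put $c_\pi=\tau_\pi/x_\pi$ whenever $x_\pi>0$. Then (1) holds.

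We round as before, except that a center $j'$ that draws $\pi'$ opens a random path $p'$ from a path decomposition of the flow of $\pi'$. We count $f(p')$ in $\Phi_0$ in place of the allowance. At most one center can draw a given head, so the $\eta$-terms bound the expected cost of these paths. Given $\pi'$ and all the offers, the expectation of $c_{p'j'}$ is at most $c_{\pi'}$. Hence (13) holds after averaging over $p'$.

The remaining steps of Lemma 3, and of Lemma 4 in case (8), use only (1), (3)–(5), (7) and (8). They are valid for every $\alpha>0$ and every bound $m$ on the length of a chain. The derandomization also carries over, with each center drawing a pair $(\pi',p')$. We take
$$\alpha=7,\qquad\gamma=1.37,\qquad s=0.085,\qquad\sigma=0.1,$$
which satisfy (7) and (8) for $m=2$. The solution found thus costs at most the value of the modified program.

To bound this value, choose $l$ uniformly from $\{2,\dots,k\}$. For each root $a$ of $T$, use the head $r=(a,\tilde R(a,k))$, and set $\eta_{rz}=1$ for all nodes $z$ of its tree. For each node $z$ of this tree on level $l$, set $y=1$ on the chain $(r,\tilde R(a,l-1),\tilde R(z,k))$ and on its prefixes. A client $j$ whose path $p$ contains $z$ uses this chain, sends its flow along $p$, and has $\tau_\pi=c_{pj}$. By Lemma 1, this solution is feasible, and $\mathbb E[g_\pi]\le(3-\frac2{k-1})c_{pj}$.

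The segments $R(a,k)$ are pairwise disjoint. So are the segments $R(a,l-1)$ and $R(z,k)$, taken together. The expected objective value is therefore at most
$$1.37\Bigl(1+1.005\cdot\frac87\Bigr)f^*+\Bigl(3-\frac{0.2}{k-1}\Bigr)c^*\le2.95f^*+\Bigl(3-\frac1{5k}\Bigr)c^*.$$
Since $k\ge4$, we have $2.95\le3-1/(5k)$. ■

## 4 Discussion

We do not know whether $1/\sqrt k$ is the best possible order for the saving. In our analysis, a successful client saves an amount of order $\alpha$, and the probability of success is of order $\min\{1,1/(\alpha^2k)\}$. No other choice of $\alpha$ gives a better order. The rounding keeps all successful branches, even when one would suffice for the clients concerned, and pruning them may lead further.

For two levels, a gap remains between our 1.689 and the lower bound 1.539 of [12]. Our constant is also the one that a combination of Zhang's approach [16] with the new one-level algorithms [10, 14] would suggest, although our proof uses neither. Using those algorithms inside each tree might narrow the gap.

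Finally, the exponent in the running time of Theorem 6 is far larger than the $O(k)$ of [5, 6], and the algorithm is not practical. It would be useful to know how much of the enumeration can be avoided, and whether a saving of larger order than $1/k$ is possible in time polynomial in both $n$ and $k$.
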